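# Dividing a signal-to-noise budget among sensors fused by the generalized likelihood ratio test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how a fixed total signal-to-noise ratio should be divided among sensors with unknown noise variances and unequal record lengths when they are fused by the generalized likelihood ratio test. We give a necessary and sufficient condition for a transfer between two sensors to improve detection at every false alarm rate and signal level. It yields sharp bounds on the best split, which always uses every sensor. For two sensors we prove that the detection probability is strictly quasi-concave, so the best split is unique. We also identify the worst split and expand the best split of a large budget to constant order.

## 1. Introduction

This paper concerns the design of joint detection systems in which each sensor must estimate its own noise level. Oreshkin and Turkina [1] showed that the generalized likelihood ratio test (GLRT) for such a system is a geometric mean of the local statistics, weighted by the record lengths. They also found its exact distribution for two sensors. Related weightings occur in multi-channel passive detection [2]. We ask which division of a fixed total signal-to-noise ratio (SNR) among the sensors makes this detector most powerful. With known variances, and in the usual large-sample limit, the power depends only on the total. The question is therefore a finite-sample one.

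The literature on combining independent $F$ tests mainly addresses the choice of test, through weighting [3] or admissibility [4]. Work on power allocation for distributed detection commonly optimizes a surrogate such as the J-divergence [5]. The closest exact results we know are the majorization theorems of Rinott [6], Marshall and Olkin [7] and Eaton and Perlman [8], and the log-concavity results of Finner and Roters [9] for a single noncentral variable. When all records have equal length, the optimality of an equal split follows quickly from the preservation of Schur-concavity under Poisson mixing [6]. Unequal lengths remove the symmetry on which majorization rests, and we know of no earlier exact result in that case. Our contributions are (i) an exact rule for transferring SNR between unequal sensors, (ii) sharp bounds on the best split and identification of the worst, (iii) strict quasi-concavity of the bimodal detection probability, and (iv) a large-budget expansion of the best split.

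Section 2 fixes the model. Section 3 gives the transfer rule, and Section 4 treats the best and worst splits. Section 5 applies the results to the example of [1], and Section 6 lists what remains open. Complete proofs are in the appendices.

## 2. Problem Statement

We use the model of [1] with $K\ge2$ sensors. Sensor $k$ records $N_k$ samples,
$$\mathbf x_k=\mathbf H_k\boldsymbol\theta_k+\boldsymbol\xi_k,\qquad \boldsymbol\xi_k\sim\mathcal N(\mathbf 0,\sigma_k^2\mathbf R_k).$$
The noises are independent. The matrices $\mathbf H_k$ and $\mathbf R_k>0$ are known, while $\boldsymbol\theta_k$ and $\sigma_k^2$ are not. We assume that $d_k=\operatorname{rank}\mathbf H_k\ge1$ and $c_k=N_k-d_k\ge1$. The GLRT rejects the noise-only hypothesis when $Z>\gamma$, where
$$Z=\prod_{k=1}^K Z_k^{N_k/2},\qquad Z_k=\frac{S_k+R_k}{S_k}.\tag{2.1}$$
Here $S_k\sim\chi^2_{c_k}$ and $R_k\sim\chi^2_{d_k}(\lambda_k)$ are all independent, and
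$$\lambda_k=\boldsymbol\theta_k^T\mathbf H_k^T\mathbf R_k^{-1}\mathbf H_k\boldsymbol\theta_k/\sigma_k^2$$
is the SNR of sensor $k$. We write
$$P(\boldsymbol\lambda;\gamma)=\Pr(Z>\gamma),\qquad \partial_kP=\partial P/\partial\lambda_k .$$
The thresholds $\gamma>1$ correspond one-to-one to the false alarm probabilities $P(\mathbf 0;\gamma)\in(0,1)$.

A *split* of the budget $\Lambda>0$ is a vector $\boldsymbol\lambda\ge\mathbf 0$ with $\sum_k\lambda_k=\Lambda$. We seek the *best* and *worst* splits, which maximize and minimize $P$ at a given $\gamma$. The answers involve the constants
$$N_+=\sum_kN_k,\qquad \nu=2\min_k\frac{N_k}{d_k}.$$

## 3. SNR transfer rule

Moving a little SNR from sensor $l$ to sensor $k$ changes the detection probability at the rate $\partial_kP-\partial_lP$. The first theorem determines when the sign of this rate is independent of the threshold and the overall signal level.

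**Theorem 3.1.** *Let $k\ne l$ and $\boldsymbol\lambda\ge\mathbf 0$. The inequality*
$$(\partial_kP-\partial_lP)(\varepsilon\boldsymbol\lambda;\gamma)\ge0\tag{3.1}$$
*holds for all $\gamma>1$ and $\varepsilon>0$ if and only if*
$$\frac{\lambda_k}{N_k}\le\frac{\lambda_l}{N_l}\qquad\text{and}\qquad\frac{\lambda_k}{N_k+\nu}\le\frac{\lambda_l}{N_l+\nu}.\tag{3.2}$$
*If (3.2) holds and at least one of its inequalities is strict, then (3.1) is always strict.*

*Proof.* Appendix B proceeds in four steps: 1) express the Laplace transform of (3.1) in $\log\gamma$ through products of confluent hypergeometric functions; 2) derive differential identities for these products; 3) show that under (3.2) the identities give recurrences that preserve positivity of the inverse transform; 4) obtain necessity from the term linear in $\boldsymbol\lambda$. ∎

Note that the signal dimensions and the remaining sensors enter the rule only through $\nu$.

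## 4. Best and worst splits of the budget

### 4.1. Splits among any number of sensors

**Theorem 4.1.** *Let $\Lambda>0$ and $\gamma>1$.*

*(a) Every best split $\boldsymbol\lambda^*$ has positive entries. If $N_k=N_l$, then $\lambda_k^*=\lambda_l^*$. If $N_k<N_l$, then*
$$\frac{N_k}{N_l}<\frac{\lambda_k^*}{\lambda_l^*}<\frac{N_k+\nu}{N_l+\nu}.\tag{4.1}$$

*(b) For every system and every such pair, the ratios obtained as $\Lambda$ and $\gamma$ vary are dense in the interval (4.1).*

*(c) The worst splits are exactly those that give the whole budget to one sensor with the smallest $N_k$.*

*Proof.* In Appendix C we 1) apply Theorem 3.1 at a maximizer; 2) let $\Lambda\to0$ at suitable thresholds; 3) couple an arbitrary split with the one in (c). ∎

Thus a sensor with a shorter record should receive less SNR in total, but more SNR per sample.

### 4.2. Splits between two sensors

In the bimodal setting of [1] we can also describe the shape of the detection probability.

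**Theorem 4.2.** *Let $K=2$ and $\gamma>1$.*

*(a) On $(0,\infty)^2$, the ratio $\partial_1P/\partial_2P$ strictly decreases in $\lambda_1$ and strictly increases in $\lambda_2$. The function $P$ is strictly quasi-concave on $[0,\infty)^2$.*

*(b) The best split is unique, and both of its entries strictly increase with $\Lambda$.*

*(c) If $N_1<N_2$, then, as $\Lambda$ and $\gamma$ vary, $\lambda_1^*/\Lambda$ takes exactly the values in $(p_-,p_+)$, where*
$$p_-=\frac{N_1}{N_1+N_2},\qquad p_+=\frac{N_1+\nu}{N_1+N_2+2\nu}.$$

*Proof.* In Appendix D we 1) write both derivatives as sums of convolutions with a common term; 2) divide by that term and apply covariance inequalities; 3) examine $P$ along line segments. ∎

Note that (a) also gives a unique maximizer under any constraint $g_1\lambda_1+g_2\lambda_2=\Lambda$ with costs $g_1,g_2>0$.

### 4.3. Splits of a large budget

**Theorem 4.3.** *Fix $K$ sensors and $\gamma>1$. As $\Lambda\to\infty$, any choice of best splits satisfies*
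$$\lambda_k^*=\frac{N_k}{N_+}\Lambda+\frac{2\,(1-KN_k/N_+)}{1-\gamma^{-2/N_+}}+o(1).\tag{4.2}$$
*The quantity $-(2/\Lambda)\log(1-P)$ tends to $\gamma^{-2/N_+}$ for the best splits and to $\gamma^{-2/\min_kN_k}$ for the worst.*

*Proof.* In Appendix E we 1) compute the miss exponent of each limiting split; 2) show that the Poisson mixing indices concentrate given $Z=\gamma$; 3) insert their limits into an exact formula for $\partial_kP$. ∎

## 5. Discussion of Results

For two sensors, one fixed split is nearly optimal at all operating points. Suppose $N_1<N_2$. The allocation $(p_+\Lambda,(1-p_-)\Lambda)$ exceeds the best split of $\Lambda$ in both entries, so it detects at least as well. It costs $(1+p_+-p_-)\Lambda$. With $r=N_2/N_1$, the bound $\nu\le2N_1$ gives
$$p_+-p_-\le\frac3{r+5}-\frac1{r+1}\le1-\frac{\sqrt3}2 .$$
Splitting in the ratio $p_+:(1-p_-)$ therefore loses less than 0.55 dB, for every bimodal system, budget and false alarm rate.

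The example in [1] has records of lengths 6 and 16, with two and three unknown signal parameters. Here $\nu=6$, and the optimal shares of the first sensor fill the interval $(3/11,\,6/17)$. The fixed split above loses less than 0.34 dB. A poor split costs much more. Under noise alone $\Pr(Z_1^3>\gamma)=\gamma^{-2/3}$, so a false alarm probability of 0.01 requires $\gamma>10^3$. By Theorem 4.3, as the miss probability tends to zero, the worst split needs $\gamma^{8/33}$ times the budget of the best. This loss exceeds 7 dB.

The use of every sensor is special to the GLRT weights. For a statistic $\prod_kZ_k^{w_k}$ with $w_k>0$, the representation (A.2) holds with the $k$th inner sum multiplied by $2w_k/N_k$. Hence $\partial_kP(\mathbf 0)<\partial_lP(\mathbf 0)$ whenever $w_k/N_k<w_l/N_l$. Unless the weights are proportional to the record lengths, the best split of a small budget gives some sensor nothing.

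Finally, the proofs use only (2.1). They also cover sensors that take $N_k$ independent Gaussian snapshots of $d_k<N_k$ channels, with unknown mean and completely unknown covariance. The local likelihood ratio is then a function of Hotelling's statistic and has the same form.

## 6. Concluding Remarks

Every best split for the fused GLRT has its pairwise ratios between those of $(N_k)$ and those of $(N_k+\nu)$, and neither bound can be improved. For two sensors the best split is unique. We have not proved uniqueness or quasi-concavity for three or more unequal sensors. The location of the optimum when the sensors have different costs per unit of SNR also remains open.

## Appendix A. Useful formulae

Throughout the appendices,
$$a_k=\frac{N_k}2,\quad \mu_k=\frac{\lambda_k}2,\quad t=\log\gamma,\quad T_k=a_k\log Z_k,\quad T=\sum_kT_k,\quad u_k=\frac{\partial P}{\partial\mu_k}.$$
The Laplace variable is $s$. We put $\rho=1+s$ and $\rho_0=\max_kd_k/N_k=2/\nu$. The index $k$ is dropped in formulae about a single sensor, and $(a)_j$ is the rising factorial.

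### A.1. Poisson representation

We use the standard Poisson mixture for the noncentral chi-square law. There are independent $J_k\sim\mathrm{Poisson}(\mu_k)$ such that, given $J_k=j$, the variable $1/Z_k$ is $\mathrm{Beta}(c_k/2,d_k/2+j)$. For $\rho>\rho_0$, the beta integral gives
$$\mathbb E(e^{-sT_k}\mid J_k=j)=M_k\frac{(a_k)_j}{(a_k\rho)_j},\qquad M_k=\frac{\Gamma(a_k)\,\Gamma(a_k\rho-d_k/2)}{\Gamma(c_k/2)\,\Gamma(a_k\rho)}.\tag{A.1}$$
Since $(a)_j/(a\rho)_j=\prod_{i<j}(1+i/a)/(1+i/a+s)$, it follows that
$$T\overset d=T_0+\sum_{k=1}^K\sum_{i=0}^{J_k-1}\frac{\mathcal E_{ki}}{1+i/a_k}.\tag{A.2}$$
Here $T_0$ has the null law of $T$, the $\mathcal E_{ki}$ are standard exponentials, and all variables are independent.

Let $f$ be the density of $T$, and $f_{\mathbf j}$ its density given $\mathbf J=\mathbf j$. Both are positive and continuous on $(0,\infty)$. Adding an independent exponential of rate $r$ to a variable raises its tail probability at $t$ by $1/r$ times the density of the sum at $t$. Differentiating the Poisson weights therefore gives
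$$u_k=\mathbb E\,\frac{f_{\mathbf J+\mathbf e_k}(t)}{1+J_k/a_k}>0 .$$
Shifting the Poisson index, we obtain
$$\mu_ku_k=a_kf(t)\,\mathbb E[\psi_k(J_k)\mid T=t],\tag{A.3}$$
where $\psi_k(0)=0$ and $\psi_k(j)=j/(j+a_k-1)$ for $j\ge1$.

### A.2. Confluent hypergeometric identities

Define
$$F=\sum_{j\ge0}\frac{(a)_j}{(a\rho)_j}\frac{\mu^j}{j!},\qquad D=\sum_{j\ge0}\frac{a\,(a)_j}{(a\rho)_{j+1}}\frac{\mu^j}{j!},\qquad G=\frac\mu aD',$$
where primes denote derivatives in $\mu$. Comparing coefficients shows that
$$F-F'=sD,\qquad F=\rho D+G,\qquad \mu G'+a\rho G=\mu(G+D).\tag{A.4}$$

## Appendix B. Proof of Theorem 3.1

Take $k=1$ and $l=2$, and put
$$m=\mu_2-\mu_1,\qquad b=a_2-a_1,\qquad\kappa=a_1\mu_2-a_2\mu_1 .$$
Condition (3.2) becomes
$$\kappa\ge0,\qquad m+\rho_0\kappa\ge0.\tag{B.1}$$
It is invariant under scaling of $\boldsymbol\lambda$, so for sufficiency we may take $\varepsilon=1$.

**Step 1.** Let $h_{ij}(t)=\Pr(T>t\mid J_1=i,J_2=j)$. Then
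$$u_1-u_2=e^{-\mu_1-\mu_2}\sum_{n\ge0}x_n(t),\qquad x_n=\sum_{i+j=n}(h_{i+1,j}-h_{i,j+1})\frac{\mu_1^i\mu_2^j}{i!\,j!}.$$
Each $x_n$ is continuous, and $|x_n|\le(\mu_1+\mu_2)^n/n!$. Set
$$A=D_1D_2,\quad U=G_1D_2,\quad V=D_1G_2,\quad B=G_1G_2,\quad X=V-U .$$
A subscript $n$ on these series denotes the homogeneous part of degree $n$ in $(\mu_1,\mu_2)$.

Let $C=M_1M_2\prod_{k\ge3}\mathbb Ee^{-sT_k}$. The tail function of a nonnegative variable $W$ has Laplace transform $(1-\mathbb Ee^{-sW})/s$. By (A.1) and (A.4), the transform of $x_n$ for $s>0$ is thus the degree $n$ part of
$$C\,\frac{F_1F_2'-F_1'F_2}{s}=C(D_1F_2-F_1D_2)=CX .$$

**Step 2.** Let $\vartheta=\mu_1\,\partial/\partial\mu_1+\mu_2\,\partial/\partial\mu_2$ and $L_k=\vartheta+a_k\rho-\mu_k$. The product rule and (A.4) give
$$\begin{aligned}\vartheta A&=a_1U+a_2V,& L_1U&=\mu_1A+a_2B,\\ L_2V&=\mu_2A+a_1B,& L_1B&=\mu_1V+\mu_2U+(\mu_2-a_2\rho)B.\end{aligned}$$
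Since $L_2=L_1+b\rho-m$, the series $Y=L_2X$ satisfies
$$Y=m(A+U)-b(B+\rho U).\tag{B.2}$$
The same four relations give
$$\begin{aligned}L_1(A+U)&=a_1(U+\rho A)+a_2(V+B),\\ L_1(B+\rho U)&=\mu_1(V+\rho A)+\mu_2(U+B).\end{aligned}$$
For any series $g$ we have $L_1(mg)=m(L_1g+g)$. Also
$$ma_1-b\mu_1=ma_2-b\mu_2=\kappa,\qquad ma_1-b\mu_2=\kappa-mb,\qquad ma_2-b\mu_1=\kappa+mb .$$
Applying $L_1$ to (B.2) now yields
$$L_1Y=mb\,X+m(A+U)+\kappa(\rho A+U+V+B).\tag{B.3}$$

**Step 3.** For a rational function $g$ of $\rho$, write $g\succeq0$ if $Cg$ is the Laplace transform of a nonnegative measure on $[0,\infty)$. This class contains $1$ and is closed under nonnegative linear combinations. It is also closed under division by $i+a\rho$ for $i\ge0$ and $a>0$, which is convolution with an exponential function.

The class contains $(\rho-\rho_0)/\rho$. To see this, choose a sensor $r$ with $d_r/N_r=\rho_0$. By (A.2), $C/M_r$ is the transform of a probability measure. Moreover,
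$$M_r\,\frac{\rho-\rho_0}\rho=\frac{\Gamma(a_r)\,\Gamma(a_r\rho-d_r/2+1)}{\Gamma(c_r/2)\,\Gamma(a_r\rho+1)}$$
is a positive multiple of the transform of $-a_r\log\beta$, where $\beta\sim\mathrm{Beta}(c_r/2+1,d_r/2)$.

Each of $A_n,U_n,V_n,B_n$ is $\rho^{-2}$ times a nonnegative combination of products of factors $1/(i+a_k\rho)$. Consequently
$$A_n,\ U_n,\ V_n,\ B_n,\ \rho U_n,\ (\rho-\rho_0)A_n\ \succeq0.\tag{B.4}$$
We have $X_0=Y_0=0$, and the definition of $Y$ gives
$$(n+a_2\rho)X_n=\mu_2X_{n-1}+Y_n\qquad(n\ge1).\tag{B.5}$$

Assume (B.1). The case $m<0<b$ cannot occur, because it would give $\kappa=ma_1-b\mu_1<0$. If $b<0<m$, then (B.2) and (B.4) show that $Y_n\succeq0$, and (B.5) gives $X_n\succeq0$ by induction.

In the remaining case $mb\ge0$, the degree $n$ part of (B.3) reads
$$\begin{aligned}(n+a_1\rho)Y_n={}&\mu_1Y_{n-1}+mb\,X_{n-1}+(m+\rho_0\kappa)(A+U)_{n-1}\\&+\kappa\big[(\rho-\rho_0)A+(1-\rho_0)U+V+B\big]_{n-1}.\end{aligned}$$
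Since $\rho_0<1$, this recurrence and (B.5) give $Y_n\succeq0$ and $X_n\succeq0$ by joint induction.

Uniqueness of Laplace transforms and continuity now imply $x_n(t)\ge0$ for all $n$ and $t>0$. This proves (3.1). For strictness, compute
$$X_1=\frac1{\rho^2}\left(\frac{\mu_2}{1+a_2\rho}-\frac{\mu_1}{1+a_1\rho}\right)=\frac{(m+\rho_0\kappa)+\kappa(\rho-\rho_0)}{\rho^2(1+a_1\rho)(1+a_2\rho)}.\tag{B.6}$$
If either inequality in (B.1) is strict, $x_1$ is the convolution of an exponential density with a nonnegative measure whose support contains $0$. Hence $x_1(t)>0$ for all $t>0$.

**Step 4.** Let $\omega_k$ be the positive continuous function on $(0,\infty)$ with Laplace transform
$$\frac{M_1\cdots M_K}{\rho^2(1+a_k\rho)} .$$
This transform converges for all $\rho>\rho_0$. By Step 1 and (B.6), at fixed $t$,
$$u_1-u_2=\mu_2\omega_2(t)-\mu_1\omega_1(t)+O(\Lambda^2)\qquad\text{as }\Lambda=\textstyle\sum_k\lambda_k\to0.\tag{B.7}$$
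If (3.1) holds for all $\varepsilon$ and $\gamma$, then $\mu_2\omega_2-\mu_1\omega_1\ge0$. Taking its transform gives $m+\rho\kappa\ge0$ for every $\rho>\rho_0$, which is (B.1). ∎

## Appendix C. Proof of Theorem 4.1

(a) A best split exists by compactness. If $\lambda_k^*=0<\lambda_l^*$, Theorem 3.1 gives $u_k>u_l$, which contradicts optimality. Thus all entries are positive, and all the $u_k$ are equal.

Suppose $N_k<N_l$, so that $N_k/N_l<(N_k+\nu)/(N_l+\nu)$. If (4.1) failed, then (3.2) would hold for $(k,l)$ or for $(l,k)$, with at least one strict inequality. This would give $u_k\ne u_l$. The same argument excludes $\lambda_k^*\neq\lambda_l^*$ when $N_k=N_l$.

(b) Let $q$ lie in the interval (4.1). The transform of $\omega_l-q\omega_k$ has the sign of
$$(1+a_k\rho)-q(1+a_l\rho),$$
which is positive near $\rho_0$ and negative for large $\rho$. So $\omega_l-q\omega_k$ takes both signs, and it vanishes at some $t>0$. At this threshold, $u_k=u_l$ and (B.7) give $\mu_k^*=q\mu_l^*+O(\Lambda^2)$. By (a), $\mu_l^*/\Lambda$ is bounded away from zero. Hence $\lambda_k^*/\lambda_l^*\to q$ as $\Lambda\to0$.

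(c) Under every split, $n=\sum_kJ_k$ is Poisson with mean $\Lambda/2$. List the $n$ exponential terms of (A.2) sensor by sensor, in positions $0,\dots,n-1$. The term in position $i'$ has rate $1+i/a_k$ for some $k$ and some $i\le i'$. This is at most $1+i'/\min_ka_k$, its rate when one shortest sensor has the whole budget. Using the same $T_0$, $n$ and exponentials gives a coupling $T\ge T'$, where $T'$ is the statistic under that concentrated split.

For any split not of this kind, there is positive probability that $n=2$ and the second rate is strictly smaller. The event $T'\le t<T$ then has positive probability. ∎

## Appendix D. Proof of Theorem 4.2

**Step 1.** For one sensor, let $z=e^{-\tau/a}$ and define
$$\phi_j(\tau)=z^{-d/2}(1-z)^{d/2+j},\qquad w_j=\frac{\Gamma(a+j)}{j!\,\Gamma(c/2)\,\Gamma(d/2+j+1)},$$
$$\delta=\sum_jw_j\mu^j\phi_j,\qquad\eta=\sum_j\frac ja\,w_j\mu^j\phi_j .$$
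With a dot for $d/d\tau$,
$$\dot\phi_j=\frac{d/2+jz}{a(1-z)}\,\phi_j>0.\tag{D.1}$$
The beta integral shows that $\int_0^\infty e^{-\rho\tau}\delta\,d\tau=MD$. Since $\delta(0)=0$, the corresponding integral of $\dot\delta+\eta$ is $M(\rho D+G)=MF$.

By (A.1) and (A.4), the Laplace transform of $u_1$ is $e^{-\mu_1-\mu_2}M_1D_1M_2F_2$, and similarly for $u_2$. Inverting gives
$$e^{t+\mu_1+\mu_2}u_1=Q+\delta_1*\eta_2,\qquad e^{t+\mu_1+\mu_2}u_2=Q+\eta_1*\delta_2,$$
where $Q=\dot\delta_1*\delta_2=\delta_1*\dot\delta_2>0$ and all convolutions are evaluated at $t$. Thus
$$\frac{u_1}{u_2}=\frac{1+q_2}{1+q_1},\qquad q_1=\frac{\eta_1*\delta_2}{\dot\delta_1*\delta_2},\qquad q_2=\frac{\delta_1*\eta_2}{\delta_1*\dot\delta_2}.$$
By symmetry, the first assertion of (a) follows if $q_1$ strictly increases in $\mu_1$ and does not increase in $\mu_2$.

**Step 2.** We use Chebyshev's inequality that two nondecreasing functions of one random variable have nonnegative covariance.

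For the dependence on $\mu_1$, put
$$r_j=\frac{(j/a_1)\,\phi_{1,j}*\delta_2}{\dot\phi_{1,j}*\delta_2}.$$
Then $r_0=0$. For $j\ge1$, (D.1) gives
$$\frac1{r_j}=\mathbb E_j\,\frac{d_1/(2j)+z_1}{1-z_1},$$
where $\mathbb E_j$ refers to the density proportional to $\phi_{1,j}(\tau)\delta_2(t-\tau)$ on $(0,t)$. The integrand decreases strictly in both $j$ and $\tau$. Passing from $j$ to $j+1$ reweights the density by the increasing function $1-z_1$. Hence $r_j$ strictly increases in $j$.

Now $q_1$ is the mean of $r_j$ under weights proportional to $w_{1,j}\mu_1^j\,(\dot\phi_{1,j}*\delta_2)$. As in the classical monotonicity rule for ratios of power series,
$$\mu_1\frac{\partial q_1}{\partial\mu_1}=\operatorname{Cov}(j,r_j)>0 .$$

For the dependence on $\mu_2$, let $\ell_k(\tau)=\mu_k\,\partial\log\delta_k(\tau)/\partial\mu_k$. This is the mean of $j$ under weights proportional to $w_{k,j}[\mu_k(1-z_k)]^j$, so it increases in $\tau$. By (D.1),
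$$\frac{\eta_1}{\dot\delta_1}=\frac{1-z_1}{d_1/(2\ell_1)+z_1},$$
which therefore also increases in $\tau$. The number $q_1$ is the mean of this function under the density proportional to $\dot\delta_1(\tau)\delta_2(t-\tau)$. Hence
$$\mu_2\frac{\partial q_1}{\partial\mu_2}=\operatorname{Cov}\!\left(\frac{\eta_1}{\dot\delta_1}(\tau),\ \ell_2(t-\tau)\right)\le0 .$$

**Step 3.** Since $u_1,u_2>0$, the function $P$ is strictly monotone on any segment whose direction has no two components of opposite sign. Any other segment has direction $(v_1,-v_2)$ with $v_1,v_2>0$, and its interior lies in $(0,\infty)^2$. The derivative of $P$ along it is $u_2(v_1u_1/u_2-v_2)$, and the second factor strictly decreases. So $P$ is strictly monotone on the segment, or strictly increases and then strictly decreases. This proves strict quasi-concavity. It also shows that the best split is the unique split with $u_1=u_2$.

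When $\Lambda$ increases, at least one entry of the best split strictly increases. If the other did not, the ratio $u_1/u_2$ would move away from $1$. This proves (b).

For (c), Theorem 4.1(a) places $\lambda_1^*/\Lambda$ in $(p_-,p_+)$. Conversely, take any $q$ in the interval (4.1). Appendix C shows that $\omega_2-q\omega_1$ takes both signs. By (B.7), for a sufficiently small budget split in the ratio $q:1$, the function $t\mapsto u_1-u_2$ also takes both signs. It vanishes at some threshold, and at that threshold this split is the best one. ∎

## Appendix E. Proof of Theorem 4.3

**Step 1.** Let $\pi_j(y)=e^{-y}y^j/j!$ and $z=e^{-\tau/a}$. By Appendix A.1, the joint density of one pair $(J_k,T_k)$ is
$$e^{-\mu z}\,\pi_j\big(\mu(1-z)\big)\,\frac{\Gamma(a+j)}{\Gamma(d/2+j)}\cdot\frac{z^{c/2}(1-z)^{d/2-1}}{a\,\Gamma(c/2)}.\tag{E.1}$$
The ratio $\Gamma(a+j)/\Gamma(d/2+j)$ is bounded below by a positive constant and above by a polynomial in $j$.

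Put $\mathbf p=\boldsymbol\lambda/\Lambda$ and $\Phi_{\mathbf p}(\boldsymbol\tau)=\sum_kp_ke^{-\tau_k/a_k}$. Summing (E.1) over $j$ shows that $(T_1,\dots,T_K)$ has density
$$v(\boldsymbol\tau)\exp\{-\tfrac\Lambda2\Phi_{\mathbf p}(\boldsymbol\tau)+O(\log\Lambda)\},\tag{E.2}$$
uniformly in $\mathbf p$ and $\boldsymbol\tau$. The function $v$ does not depend on $\boldsymbol\lambda$ and is positive on the open orthant. It is integrable over $\Sigma=\{\boldsymbol\tau\ge\mathbf 0:\sum_k\tau_k\le t\}$ and over the face $\sum_k\tau_k=t$. If $\mathbf p\to\bar{\mathbf p}$ as $\Lambda\to\infty$, Laplace's principle therefore gives
$$-\frac2\Lambda\log(1-P)\to I(\bar{\mathbf p}):=\min_\Sigma\Phi_{\bar{\mathbf p}} .$$

Let $p_k^0=N_k/N_+$, $\boldsymbol\tau^0=t\mathbf p^0$ and $z_*=\gamma^{-2/N_+}$. For every $\mathbf p$ we have $\Phi_{\mathbf p}(\boldsymbol\tau^0)=z_*$, and the gradient there has entries $-z_*p_k/a_k$. The point $\boldsymbol\tau^0$ is interior to the face. By convexity, it minimizes $\Phi_{\mathbf p}$ over $\Sigma$ exactly when these entries are equal, that is, when $\mathbf p=\mathbf p^0$. Hence $I(\mathbf p)<z_*=I(\mathbf p^0)$ for $\mathbf p\ne\mathbf p^0$.

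It follows that $\boldsymbol\lambda^*/\Lambda\to\mathbf p^0$ and that the best exponent is $z_*$. The worst exponent follows from Theorem 4.1(c) and $I(\mathbf e_k)=\gamma^{-2/N_k}$.

**Step 2.** Take best splits, condition on $T=t$, and fix $\epsilon>0$. The function $\Phi_{\mathbf p^0}$ is strictly convex. By (E.2), the event $\max_k|T_k-\tau_k^0|>\epsilon$ therefore has conditional probability exponentially small in $\Lambda$.

Given $T_k=\tau$, formula (E.1) makes $J_k$ a Poisson variable reweighted by the gamma ratio. The Poisson Chernoff bound and the Cauchy–Schwarz inequality show that $|J_k/\mu_k-(1-e^{-\tau/a_k})|>\epsilon$ has exponentially small probability, uniformly in $\tau$. Thus, given $T=t$, the ratio $J_k/\mu_k$ lies in any fixed neighbourhood of $1-z_*$ except with exponentially small probability.

Since $0\le\psi_k\le1$ and $1-\psi_k(j)=(a_k-1)/(j+a_k-1)$ for $j\geq1$, we obtain
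$$\mathbb E[\psi_k(J_k)\mid T=t]=1-\frac{a_k-1}{\mu_k(1-z_*)}+o(1/\Lambda).$$

**Step 3.** At a best split all the $u_k$ have a common value $u$. With $\beta=f(t)/u$, identity (A.3) reads $\mu_k=\beta a_k\,\mathbb E[\psi_k(J_k)\mid T=t]$. Hence $\beta a_k/\mu_k\to1$, and
$$\mu_k=\beta a_k-\frac{a_k-1}{1-z_*}+o(1)=\Big(\beta-\frac1{1-z_*}\Big)a_k+\frac1{1-z_*}+o(1).$$
Eliminating $\beta$ through $\sum_k\mu_k=\Lambda/2$ gives (4.2). ∎

## References

[1] B. N. Oreshkin and E. Y. Turkina (2013). Sensor fusion for bimodal generalized likelihood ratio test with unknown noise variances. arXiv:1309.0997.

[2] T. McWhorter, L. Scharf, C. Moore and M. Cheney (2023). First-order statistical framework for multi-channel passive detection. arXiv:2302.06816.

[3] M. Zelen and L. S. Joel (1959). The weighted compounding of two independent significance tests. *Ann. Math. Statist.* **30**, 885–895.

[4] J. I. Marden (1982). Combining independent noncentral chi squared or $F$ tests. *Ann. Statist.* **10**, 266–277.

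[5] X. Zhang, H. V. Poor and M. Chiang (2007). Optimal power allocation for distributed detection over MIMO channels in wireless sensor networks. arXiv:cs/0703046.

[6] Y. Rinott (1973). Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. *Israel J. Math.* **15**, 60–77.

[7] A. W. Marshall and I. Olkin (1974). Majorization in multivariate distributions. *Ann. Statist.* **2**, 1189–1200.

[8] M. L. Eaton and M. D. Perlman (1974). A monotonicity property of the power functions of some invariant tests for MANOVA. *Ann. Statist.* **2**, 1022–1028.

[9] H. Finner and M. Roters (1997). Log-concavity and inequalities for chi-square, $F$ and beta distributions with applications in multiple comparisons. *Statist. Sinica* **7**, 771–787.
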